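\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,multicol}
\usepackage[shortlabels]{enumitem}

\newcommand{\program}[1]{\mathtt{#1}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\prog}{\mathsf{p}}
\newcommand{\form}{\mathsf{f}}
\newcommand{\otto}{\leftrightarrow}
\newcommand{\gdash}{\vdash_{\Box}}
\newcommand{\ext}[1]{\lVert #1\rVert}

\begin{document}
\title{A Short Completeness Proof for PEDAL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Logan's logic PEDAL describes an agent who is uncertain which program valuation
of a Kripke model is the true one. I give a short, self-contained proof of its
soundness and completeness theorem: with the usual duality of boxes and diamonds
understood, a formula is provable in Logan's infinitary system exactly when it
is valid. The countermodels are finite and interpret $\Box$ as truth everywhere.
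Their states are tuples, with one coordinate for each valuation the agent takes
seriously, and a single structural induction verifies them. The proof does not
assume the completeness of PDL, and needs neither a Fischer--Ladner closure nor
an infinitary deduction theorem. It also avoids a step that fails in the
original argument.
\keywords{Dynamic Logic \and Probabilistic Logic \and Completeness.}
\end{abstract}

\section{Introduction}

We start with PDL$^\Box$, the extension of propositional dynamic logic (PDL; see
\cite{FL,HKT}) on which Logan \cite{Logan} builds PEDAL. Fix countably infinite
sets $\At_\form$ of atomic formulas $a$ and $\At_\prog$ of atomic programs
$\program{p}$. The \emph{ground formulas} $\gamma$ and the programs $\pi$ are
given by
\[
 \gamma := a \mid \bot \mid \neg\gamma \mid \gamma\lor\gamma \mid \Box\gamma
           \mid \langle\pi\rangle\gamma
 \qquad
 \pi := \program{p} \mid \pi;\pi \mid \pi\cup\pi \mid \pi^* \mid {?\gamma}.
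\]
We abbreviate $\neg\langle\pi\rangle\neg$ by $[\pi]$ and $\neg\Box\neg$ by
$\Diamond$. Empty disjunctions are $\bot$ and empty conjunctions are
$\top=\neg\bot$. A \emph{dmff} (dynamic-modal free formula) is a ground formula
in which no program occurs. It may contain $\Box$.

Let $M=\langle S,v_\form,R_\Box\rangle$ be an S5-model, so that $S$ is a
nonempty set, $v_\form:\At_\form\to 2^S$, and $R_\Box$ is an equivalence
relation on $S$. A \emph{program valuation} for $M$ is a function $v$ from
$\At_\prog$ to the subsets of $R_\Box$. Adding one to $M$ yields a
PDL$^\Box$-model $M(v)$. There $\llbracket\program{p}\rrbracket=v(\program{p})$;
the operations $;$, $\cup$ and $^*$ denote composition, union and reflexive
transitive closure; and $\llbracket{?\gamma}\rrbracket$ is the identity on the
states where $\gamma$ is true. Truth, written $M(v),s\vDash\gamma$, has the
usual Kripke clauses, with $R_\Box$ interpreting $\Box$ and
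$\llbracket\pi\rrbracket$ interpreting $\langle\pi\rangle$.

Write $\gdash\gamma$ when $\gamma$ can be derived, using modus ponens and
necessitation for $\Box$ and each $[\pi]$, from tautologies and the following
axioms.\footnote{The last axiom, duality, is tacit in \cite{Logan}, where it is
needed for the laws about diamonds in Lemma~1. It is a tautology when boxes are
primitive, as in \cite{HKT}. When diamonds are primitive it is what links
$\langle\program{p}\rangle a$ to $\langle\program{p}\rangle\neg\neg a$.}
\begin{multicols}{2}\begin{itemize}[leftmargin=*]
 \item $[\pi](\gamma\to\psi)\to([\pi]\gamma\to[\pi]\psi)$
 \item $[\pi](\gamma\land\psi)\otto([\pi]\gamma\land[\pi]\psi)$
 \item $[{?\psi}]\gamma\otto(\psi\to\gamma)$
 \item $[\pi_1;\pi_2]\gamma\otto[\pi_1][\pi_2]\gamma$
 \item $[\pi_1\cup\pi_2]\gamma\otto([\pi_1]\gamma\land[\pi_2]\gamma)$
 \item $[\pi^*]\gamma\otto(\gamma\land[\pi][\pi^*]\gamma)$
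 \item $(\gamma\land[\pi^*](\gamma\to[\pi]\gamma))\to[\pi^*]\gamma$
 \item $\Box(\gamma\to\psi)\to(\Box\gamma\to\Box\psi)$
 \item $\Box\gamma\to\gamma$
 \item $\Diamond\gamma\to\Box\Diamond\gamma$
 \item $\langle\pi\rangle\gamma\to\Diamond\gamma$
 \item $\langle\pi\rangle\gamma\otto\neg[\pi]\neg\gamma$
\end{itemize}\end{multicols}

A set of ground formulas is \emph{consistent} if no finite conjunction of its
members is refutable. As in classical propositional logic, every consistent set
extends to a maximal consistent set, or \emph{mcs}. For an mcs $T$, let
$T\Vdash\gamma$ mean that $\Box\gamma\in T$. One can reason under $\Vdash$ just
as one does under $\gdash$:

\begin{lemma}\label{rules}
Let $T$ be an mcs.
\begin{enumerate}[(i)]
 \item The set $\{\gamma:T\Vdash\gamma\}$ is included in $T$, contains the
   theorems of PDL$^\Box$, and is closed under modus ponens.
 \item If $T\Vdash\gamma$, then $T\Vdash\Box\gamma$ and $T\Vdash[\pi]\gamma$.
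   Otherwise $T\Vdash\neg\Box\gamma$.
 \item If $T\Vdash\gamma\to\psi$, then $T\Vdash[\pi]\gamma\to[\pi]\psi$.
 \item If $T\Vdash\gamma\to[\pi]\gamma$, then $T\Vdash\gamma\to[\pi^*]\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two axioms for $\Box$ and necessitation give (i). For (ii), use the
S5 laws $\Box\gamma\to\Box\Box\gamma$ and $\neg\Box\gamma\to\Box\neg\Box\gamma$,
along with $\Box\gamma\to[\pi]\gamma$, which comes from contraposing
$\langle\pi\rangle\neg\gamma\to\Diamond\neg\gamma$. For (iii) and (iv), prefix
$[\pi]$ or $[\pi^*]$ to the hypothesis by (ii), and apply the distribution axiom
or the induction axiom. \qed
\end{proof}

\section{A Motivating Example}\label{example}

Let $h$ be $\langle\program{p}\rangle\top$, which says that $\program{p}$ can
terminate. Suppose an agent is sure that $h$ holds at the current state, but
gives only even odds to $\Box h$. A PEDAL-model of her beliefs needs a valuation
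on which $\Box h$ is true and another on which $h\land\neg\Box h$ is true. Each
is easily found. What makes PEDAL special is that both must be valuations for
\emph{the same} S5-model, evaluated at the same state. A completeness proof has
to arrange this in general.

The only earlier proof I know of is Logan's \cite[Theorem~5]{Logan}. It first
builds a finite canonical model for PDL$^\Box$, and then obtains further
valuations from `canonical sections', which are permutations of the states that
preserve dmffs. In our example the canonical states are
\[
 U=h\land\Box h,\qquad V=h\land\neg\Box h,\qquad W=\neg h\land\neg\Box h.
\]
They contain the same dmffs, the $R_\Box$-classes are $\{U\}$ and $\{V,W\}$, and
there is a $\program{p}$-arrow from $V$ to $W$. Swapping $U$ and $V$ turns this
into an arrow from $U$ to $W$, which leaves its $R_\Box$-class. So a canonical
section need not yield a PDL$^\Box$-model, contrary to
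\cite[Lemma~15(6)]{Logan}. The theorem is nevertheless true.

\textbf{I will prove that a formula is a theorem of PEDAL if and only if it is
valid, by giving each of the agent's hypotheses its own coordinate in every
state.} Each valuation looks only at its own coordinate, so nothing has to be
permuted or transferred, and $R_\Box$ can be the universal relation. There are
two further economies. The truth lemma is proved for all sufficiently large
finite sets of formulas, so no closure has to be defined or shown to be finite.
And the infinitary rule is dealt with one formula at a time, after which the
laws of probability are checked on real numbers. This replaces the deduction
theorem, infinitary Lindenbaum lemma and derived rules that \cite{Logan} imports
from \cite{ORM}. In all we need five lemmas, each proved here, where
\cite{Logan} has nineteen.

The individual techniques have well-known sources. The definition of the atomic
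transitions and the invariant argument in Lemma~\ref{truth}(b) are those of
Kozen and Parikh \cite{KP}. Lemma~\ref{truth}(c) is the filtration argument of
Fischer and Ladner \cite{FL}, and unwinding `sufficiently large' would
essentially recover their closure. Working under $\Vdash$ is a syntactic form of
the usual passage to a generated submodel for the universal modality \cite{GP}.
Tuples that agree on a shared vocabulary are familiar from amalgamation proofs,
as in Marx's zigzag products \cite{Marx}. Lemma~\ref{witness} is the
Rasiowa--Sikorski construction \cite{RS}, with the witnesses used in
\cite[Chapter~3]{ORM}, and placing weights on finitely many descriptions follows
\cite{FHM}. Transfer of completeness from a logic to a probability logic built
over it is studied in general in \cite{Baltazar}. What I add is the way these
pieces are combined, and in particular Theorem~\ref{common}, which supplies the
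common S5-model.

\section{Reasoning About Several Valuations at Once}

Let $F$ be a finite set of ground formulas. An \emph{$F$-description} is a
conjunction formed by choosing, for each $\gamma\in F$ in a fixed order, either
$\gamma$ or $\neg\gamma$. It \emph{affirms} $\gamma$ if $\gamma$ was chosen. By
propositional logic, the $F$-descriptions are pairwise incompatible and jointly
exhaustive. Given an mcs $T$, call a description $W$ \emph{$T$-possible} if
$\Diamond W\in T$, that is, if $T\nVdash\neg W$. Discarding the other
descriptions leaves
\begin{equation}\label{exhaust}
 T\Vdash\bigvee\{W : W\text{ is a $T$-possible $F$-description}\}.
\end{equation}

For the rest of this section, fix mcss $T_1,\dots,T_n$ ($n\geq1$) that contain
the same dmffs. From $F$ we define an S5-model
$M=\langle S,v_\form,S\times S\rangle$ and program valuations $v_1,\dots,v_n$:
\begin{itemize}
 \item $S$ consists of the tuples $s=\langle s_1,\dots,s_n\rangle$ in which each
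   $s_i$ is a $T_i$-possible $F$-description and all the $s_i$ affirm the same
   members of $F\cap\At_\form$.
 \item $s\in v_\form(a)$ iff $a\in F$ and the coordinates of $s$ affirm $a$.
 \item $\langle s,t\rangle\in v_i(\program{p})$ iff
   $T_i\nVdash s_i\to[\program{p}]\neg t_i$.
\end{itemize}
The set $S$ is finite. It contains the tuple $o$ whose $i$th coordinate is the
$F$-description belonging to $T_i$: that description is $T_i$-possible by
Lemma~\ref{rules}(i), and the coordinates agree on atomic formulas because these
are dmffs.

\begin{lemma}\label{cover}
For each $i$, we have $T_i\Vdash\bigvee_{s\in S}s_i$.
\end{lemma}
\begin{proof}
By (\ref{exhaust}), it is enough to make each $T_i$-possible $W$ the $i$th
coordinate of a state. Let $\delta$ be the conjunction of the choices $W$ makes
for $F\cap\At_\form$. Then $\Diamond\delta\in T_i$. As $\Diamond\delta$ is a
dmff, it lies in every $T_j$, so $T_j\nVdash\neg\delta$. By (\ref{exhaust}) for
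$T_j$, some $T_j$-possible description must therefore agree with $W$ on
$F\cap\At_\form$. Choose one for each $j\neq i$. \qed
\end{proof}

Now fix $i$, drop the $T_i$ from `$T_i\Vdash$', and interpret programs in
$M(v_i)$. For $X\subseteq S$, let $X\cdot\pi$ be the set of
$\llbracket\pi\rrbracket$-successors of members of $X$, and put
\[
 \widehat X=\bigvee_{s\in X}s_i,\qquad
 \ext{\gamma}=\{s\in S:{}\Vdash s_i\to\gamma\}.
\]
Thus $X\subseteq\ext{\gamma}$ iff $\Vdash\widehat X\to\gamma$, and
$\Vdash\gamma\to\psi$ implies $\ext{\gamma}\subseteq\ext{\psi}$. Since
$\nVdash\neg s_i$ for every state $s$, we also have $\ext{\bot}=\emptyset$ and
\begin{equation}\label{decide}
 \ext{\gamma}=\{s:s_i\text{ affirms }\gamma\}\quad\text{and}\quad
 \ext{\neg\gamma}=S\setminus\ext{\gamma}\qquad\text{for }\gamma\in F.
\end{equation}

The relation $\Vdash$ is independent of $F$, but the model and the notation just
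introduced depend on it. Say that a statement holds \emph{eventually} if there
is a finite $F_0$ such that it holds for every finite $F\supseteq F_0$. Finitely
many statements that each hold eventually also hold together eventually.

\begin{lemma}\label{truth}
For each ground formula $\gamma$ and program $\pi$, the following hold
eventually:
\begin{enumerate}[(a)]
 \item for all $s\in S$, $M(v_i),s\vDash\gamma$ iff $s\in\ext{\gamma}$;
 \item for all $X\subseteq S$, $\Vdash\widehat X\to[\pi]\widehat{X\cdot\pi}$;
 \item $\ext{[\pi]\gamma}\cdot\pi\subseteq\ext{\gamma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use simultaneous structural induction on formulas and programs. For a formula
we prove (a). For a program we prove (b), and we prove (c) for every $\gamma$,
with $F_0$ allowed to depend on $\gamma$. Each case requires finitely many
formulas to be in $F$ and uses finitely many instances of the inductive
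hypothesis, all chosen independently of $F$. So in each case we may take $F$
large enough for all of them. Note that one instance of (b) covers every $X$. We
use Lemma~\ref{rules}(i) and (iii), and the axiom for the program operation at
hand, without comment.

\smallskip\noindent\emph{Atomic programs.}
Let $s\in X$. For each $t\notin X\cdot\program{p}$ we have
$\Vdash s_i\to[\program{p}]\neg t_i$ by the definition of $v_i$. Hence
$\Vdash s_i\to[\program{p}]\bigwedge_{t\notin X\cdot\program{p}}\neg t_i$, and
Lemma~\ref{cover} gives
$\Vdash s_i\to[\program{p}]\widehat{X\cdot\program{p}}$. This proves (b). For
(c), require $\gamma\in F$. If $s\in\ext{[\program{p}]\gamma}$ and
$t\notin\ext{\gamma}$, then $\Vdash\gamma\to\neg t_i$ by (\ref{decide}). So
$\Vdash s_i\to[\program{p}]\neg t_i$, which means
$\langle s,t\rangle\notin v_i(\program{p})$.

\smallskip\noindent\emph{Tests, $\pi={?\psi}$.}
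Require $\psi\in F$. By (a) for $\psi$, $X\cdot\pi=X\cap\ext{\psi}$. Each
$s\in X$ lies either in this set or in $\ext{\neg\psi}$, so
$\Vdash\widehat X\to(\psi\to\widehat{X\cdot\pi})$, giving (b). Claim (c) reduces
to $\ext{\psi\to\gamma}\cap\ext{\psi}\subseteq\ext{\gamma}$, which holds by
modus ponens.

\smallskip\noindent\emph{Composition, $\pi=\pi_1;\pi_2$.}
Put $Y=X\cdot\pi_1$. We have $\Vdash\widehat X\to[\pi_1]\widehat Y$ and
$\Vdash\widehat Y\to[\pi_2]\widehat{Y\cdot\pi_2}$, which combine to give (b).
For (c),
\[
 \bigl(\ext{[\pi_1][\pi_2]\gamma}\cdot\pi_1\bigr)\cdot\pi_2
 \subseteq\ext{[\pi_2]\gamma}\cdot\pi_2\subseteq\ext{\gamma}.
\]

\noindent\emph{Choice, $\pi=\pi_1\cup\pi_2$.}
For $j=1,2$ we have $X\cdot\pi_j\subseteq X\cdot\pi$, so
$\Vdash\widehat X\to[\pi_j]\widehat{X\cdot\pi}$, giving (b). Also
$\ext{[\pi]\gamma}\cdot\pi_j\subseteq\ext{[\pi_j]\gamma}\cdot\pi_j
\subseteq\ext{\gamma}$, giving (c).

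\smallskip\noindent\emph{Iteration, $\pi=\rho^*$.}
Put $Y=X\cdot\rho^*$. As $Y\cdot\rho\subseteq Y$, (b) for $\rho$ gives
$\Vdash\widehat Y\to[\rho]\widehat Y$. So
$\Vdash\widehat Y\to[\rho^*]\widehat Y$ by Lemma~\ref{rules}(iv), and (b)
follows because $X\subseteq Y$. Next put $Z=\ext{[\rho^*]\gamma}$. Since
$Z\subseteq\ext{[\rho][\rho^*]\gamma}$, (c) for the program $\rho$ and the
formula $[\rho^*]\gamma$ gives $Z\cdot\rho\subseteq Z$. Hence
$Z\cdot\rho^*=Z\subseteq\ext{\gamma}$, which is (c).

\smallskip
For the formula cases, require that the formula and its immediate subformulas be
in $F$.

\smallskip\noindent\emph{Atoms and Boolean connectives.}
We know that $\ext{\bot}=\emptyset$, and (\ref{decide}) handles atoms and
negations. Finally $\ext{\gamma\lor\psi}=\ext{\gamma}\cup\ext{\psi}$, since by
(\ref{decide}) a state outside this union lies in $\ext{\neg(\gamma\lor\psi)}$.

\smallskip\noindent\emph{The formula $\Box\gamma$.}
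If $\Vdash\gamma$, then $\ext{\gamma}=S$, and $\ext{\Box\gamma}=S$ by
Lemma~\ref{rules}(ii). Otherwise $\ext{\gamma}\neq S$ by Lemma~\ref{cover}, and
$\ext{\Box\gamma}=\emptyset$ by Lemma~\ref{rules}(ii) and (\ref{decide}). Given
(a) for $\gamma$, this is just the truth condition for $\Box\gamma$.

\smallskip\noindent\emph{The formula $\langle\pi\rangle\gamma$.}
By duality, (\ref{decide}), and (a) for $\gamma$, we must show that
\[
 s\in\ext{[\pi]\neg\gamma}\quad\text{iff}\quad
 \{s\}\cdot\pi\subseteq\ext{\neg\gamma}.
\]
Left to right is (c) for $\pi$ and $\neg\gamma$. Conversely, the right side says
that $\Vdash\widehat{\{s\}\cdot\pi}\to\neg\gamma$, and then (b) with $X=\{s\}$
gives $\Vdash s_i\to[\pi]\neg\gamma$. \qed
\end{proof}

\begin{theorem}\label{common}
Let $T_1,\dots,T_n$ be mcss containing the same dmffs, and let $\Gamma$ be a
finite set of ground formulas. There are a finite S5-model $M$ with universal
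$R_\Box$, a state $o$, and program valuations $v_1,\dots,v_n$ such that, for all
$i$ and all $\gamma\in\Gamma$, $M(v_i),o\vDash\gamma$ iff $\gamma\in T_i$.
\end{theorem}
\begin{proof}
Take $F\supseteq\Gamma$ so large that Lemma~\ref{truth}(a) holds for every $i$
and every $\gamma\in\Gamma$. By (\ref{decide}), $M(v_i),o\vDash\gamma$ iff $o_i$
affirms $\gamma$. Since $o_i\in T_i$, this happens iff $\gamma\in T_i$. \qed
\end{proof}

The completeness of PDL$^\Box$ \cite[Theorem~1]{Logan} follows from the case
$n=1$.

\section{Adding Probabilities Part 1: Semantics}

The definitions in this section and the axioms in the next are those of
\cite{Logan}. From now on $q$ and $r$, with or without decorations, range over
$[0,1]\cap\mathbb{Q}$. The language $\LL_1$ consists of the Boolean combinations
$A,B,\dots$ of atoms $\Pr(\gamma)\geq q$, where $\gamma$ is a ground formula. We
write
\begin{itemize}
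 \item $\Pr(\gamma)<q$ for $\neg(\Pr(\gamma)\geq q)$,
 \item $\Pr(\gamma)\leq q$ for $\Pr(\neg\gamma)\geq1-q$, and
 \item $\Pr(\gamma)=q$ for $\Pr(\gamma)\geq q\land\Pr(\gamma)\leq q$.
\end{itemize}
Any function $m$ from ground formulas to $[0,1]$ interprets $\LL_1$. We say that
$m$ \emph{satisfies} $\Pr(\gamma)\geq q$ when $m(\gamma)\geq q$, and treat the
connectives classically.

A \emph{PEDAL-model} consists of an S5-model $M$, a finite partition $\Pi$ of
the set of its program valuations, and a probability distribution $\mu$ on $\Pi$
that vanishes on infinite cells. The mass of a cell is shared equally among its
members, so the probability of $\gamma$ at a state $s$ is
\[
 \mu(s,\gamma)=\sum_{P\in\Pi,\ \mu(P)\neq0}
   \mu(P)\,\frac{|\{v\in P:M(v),s\vDash\gamma\}|}{|P|}.
\]
A formula $A\in\LL_1$ is \emph{true at $s$} when the function $\mu(s,-)$
satisfies it. It is \emph{valid} when it is true at every state of every
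PEDAL-model.

\section{Adding Probabilities Part 2: The Axiomatization}

Write $\vdash A$, and call $A$ a \emph{theorem of PEDAL}, when $A$ lies in the
least set that contains the following axioms and is closed under the following
rules. Equivalently, $A$ has a derivation whose length is a countable ordinal.
\begin{enumerate}[({A}1), leftmargin=*]
 \item The tautologies of $\LL_1$.
 \item $\Pr(\gamma)\geq0$.
 \item $\Pr(\gamma)=1\lor\Pr(\gamma)=0$, for each dmff $\gamma$.
 \item $\Pr(\gamma)\leq r_1\to\Pr(\gamma)<r_2$, for $r_1<r_2$.
 \item $\Pr(\gamma)<r\to\Pr(\gamma)\leq r$.
 \item $(\Pr(\gamma)\geq r_1\land\Pr(\psi)\geq r_2\land\Pr(\gamma\land\psi)=0)
        \to\Pr(\gamma\lor\psi)\geq\min(1,r_1+r_2)$.
 \item $(\Pr(\gamma)\leq r_1\land\Pr(\psi)<r_2)\to\Pr(\gamma\lor\psi)<r_1+r_2$,
        for $r_1+r_2\leq1$.
 \item[(R1)] Modus ponens.
 \item[(R2)] If $\gdash\gamma$, infer $\Pr(\gamma)=1$.
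 \item[(R3)] If $r>0$, infer $A\to\Pr(\gamma)\geq r$ from the premises
        $A\to\Pr(\gamma)\geq r-\frac1k$, one for each integer $k\geq\frac1r$.
\end{enumerate}

\begin{theorem}\label{sound}
Every theorem of PEDAL is valid.
\end{theorem}
\begin{proof}
The axioms of PDL$^\Box$ hold throughout each $M(v)$ by the truth clauses, and
its rules preserve this. (For $\langle\pi\rangle\gamma\to\Diamond\gamma$, note
that $\llbracket\pi\rrbracket\subseteq R_\Box$, because $R_\Box$ is reflexive
and transitive and includes each $v(\program{p})$.) So R2 is sound. The truth of
a dmff in $M(v)$ does not depend on $v$, which gives A3. Axioms A2 and A4--A7
hold because $\mu(s,\gamma)$ is the probability of the event
$\{v:M(v),s\vDash\gamma\}$, and $\neg$ and $\lor$ act on these events as
complement and union. A1 and R1 are classical, and R3 is sound because
$r-\frac1k$ tends to $r$. \qed
\end{proof}

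\subsection{Completeness}

We first refute an unprovable formula with a function $m$, then check that $m$
obeys the laws of probability, and finally realize it using
Theorem~\ref{common}.

\begin{lemma}\label{witness}
If $\nvdash A$, then some function $m$ from ground formulas to $[0,1]$ satisfies
$\neg A$ and every theorem of PEDAL.
\end{lemma}
\begin{proof}
Enumerate the atoms of $\LL_1$. Starting with $C_0=\neg A$, we define
successively stronger formulas $C_j$ with $\nvdash\neg C_j$. Let the $j$th atom
be $\Pr(\gamma)\geq r$.
\begin{itemize}
 \item If $\vdash C_j\to\Pr(\gamma)\geq r$, put $C_{j+1}=C_j$.
 \item Otherwise $r>0$ by A2, and by R3 there is a $q<r$ with
   $\nvdash C_j\to\Pr(\gamma)\geq q$. Put $C_{j+1}=C_j\land\Pr(\gamma)<q$.
\end{itemize}
Let $\Delta=\{B:{}\vdash C_j\to B\text{ for some }j\}$. This set contains
$\neg A$ and all theorems, is closed under tautological consequence, and never
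contains both a formula and its negation. Define
$m(\gamma)=\sup\{r:(\Pr(\gamma)\geq r)\in\Delta\}$.

If the atom $\Pr(\gamma)\geq r$ fell under the first case, then it is in
$\Delta$ and $m(\gamma)\geq r$. If it fell under the second, then A5 and A4 put
$\Pr(\gamma)<q'$ in $\Delta$ for every $q'>q$. So the negation of the atom is in
$\Delta$, and $m(\gamma)\leq q<r$. Thus $\Delta$ decides every atom, and hence
every formula, in the same way as $m$. \qed
\end{proof}

\begin{lemma}\label{laws}
If $m$ satisfies every theorem of PEDAL, then:
\begin{enumerate}[(i)]
 \item $m(\neg\gamma)=1-m(\gamma)$;
 \item $m(\gamma)=1$ if $\gdash\gamma$, and $m(\gamma)\in\{0,1\}$ if $\gamma$ is
   a dmff;
 \item $m(\gamma\lor\psi)\leq m(\gamma)+m(\psi)$;
 \item $m(\gamma)\leq m(\psi)$ if $\gdash\gamma\to\psi$;
 \item $m(\gamma\lor\psi)=m(\gamma)+m(\psi)$ if $\gdash\neg(\gamma\land\psi)$.
\end{enumerate}
\end{lemma}
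\begin{proof}
(i) If $1-m(\neg\gamma)<m(\gamma)$, two rationals between these numbers violate
A4. If $m(\gamma)<1-m(\neg\gamma)$, one rational between them violates A5. It
follows that $m$ gives the abbreviations $\Pr(\gamma)\leq q$ and $\Pr(\gamma)=q$
their intended meanings, so (ii) is immediate from R2 and A3.

(iii) Otherwise there are $r_1>m(\gamma)$ and $r_2>m(\psi)$ with
$r_1+r_2\leq m(\gamma\lor\psi)$, violating A7.

(iv) By (i)--(iii), $1=m(\neg\gamma\lor\psi)\leq1-m(\gamma)+m(\psi)$.

(v) Here $m(\gamma\land\psi)=0$ by (i) and (ii), and $m(\gamma)+m(\psi)\leq1$ by
(i) and (iv). So A6 gives $m(\gamma\lor\psi)\geq r_1+r_2$ whenever
$r_1\leq m(\gamma)$ and $r_2\leq m(\psi)$. Take suprema and use (iii). \qed
\end{proof}

\begin{theorem}\label{complete}
Every valid formula of $\LL_1$ is a theorem of PEDAL. Indeed, if $\nvdash A$,
then $A$ is false at a state of a PEDAL-model that has finitely many states and
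universal $R_\Box$.
\end{theorem}
\begin{proof}
Take $m$ from Lemma~\ref{witness}. Let $\Gamma$ be the finite set of those
$\gamma$ for which an atom $\Pr(\gamma)\geq q$ occurs in $A$, and list the
$\Gamma$-descriptions on which $m$ is positive as $W_1,\dots,W_n$. Descriptions
are exclusive and exhaustive, and each $\gamma\in\Gamma$ is tautologically
equivalent to the disjunction of those that affirm it. So Lemma~\ref{laws} gives
\begin{equation}\label{weights}
 \sum_{i=1}^n m(W_i)=1,\qquad
 m(\gamma)=\sum_{i\,:\,W_i\text{ affirms }\gamma}m(W_i)
 \quad\text{for }\gamma\in\Gamma.
\end{equation}

Each set $\{W_i\}\cup\{\psi:m(\psi)=1\}$ is consistent. For otherwise
$\gdash W_i\to(\neg\psi_1\lor\dots\lor\neg\psi_k)$ with every $m(\neg\psi_j)=0$,
and Lemma~\ref{laws}(iii) and (iv) would give $m(W_i)=0$. Extend this set to an
mcs $T_i$. By Lemma~\ref{laws}(i) and (ii), a dmff $\delta$ is in $T_i$ exactly
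when $m(\delta)=1$, so the $T_i$ contain the same dmffs.

Theorem~\ref{common} now provides $M$, $o$ and $v_1,\dots,v_n$ such that, for
$\gamma\in\Gamma$, $M(v_i),o\vDash\gamma$ iff $W_i$ affirms $\gamma$. In
particular the $v_i$ are distinct. Let $\Pi$ consist of the cells $\{v_i\}$,
with $\mu(\{v_i\})=m(W_i)$, and one cell of mass $0$ holding all other
valuations. By (\ref{weights}) this is a PEDAL-model, and
$\mu(o,\gamma)=m(\gamma)$ for each $\gamma\in\Gamma$. Since $m$ satisfies
$\neg A$, the formula $A$ is false at $o$. \qed
\end{proof}

\section{The Reach of the Infinitary Rule}

The completeness proof used R3 just once, to find the witness $q$ in
Lemma~\ref{witness}. One might hope that an infinitary rule would also deliver
completeness for infinite sets of premises. Neither \cite[Theorem~5]{Logan} nor
Theorem~\ref{complete} asserts this, and it is false. Consider
\[
 \Sigma=\{\Pr([\program{p}]^k a)\geq1:k\geq0\}\cup\{\Pr([\program{p}^*]a)<1\},
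\]
where $[\program{p}]^k$ is a string of $k$ boxes. If the formulas in the first
set are true at a state, then every valuation of positive weight makes
$[\program{p}^*]a$ true there. So $\Sigma$ has no model. On the other hand,
every finite subset of
$\{[\program{p}]^k a:k\geq0\}\cup\{\neg[\program{p}^*]a\}$ holds at the start of
a long enough $\program{p}$-path on which $a$ fails only at the end. This set
therefore extends to an mcs. The characteristic function of that mcs satisfies
$\Sigma$ and A1--A7, and the formulas it satisfies are closed under R1--R3. So
no contradiction can be derived from $\Sigma$.

\section{Conclusion}

We can now see what the construction does for the agent of
Section~\ref{example}. Let $T_1$ be the set of ground formulas true at a lone
state with a $\program{p}$-loop. Let $T_2$ be the set true at the first of two
states, where the only arrow is a $\program{p}$-arrow from the first to the
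second. In both cases take $R_\Box$ universal and all atomic formulas false, so
that $T_1$ and $T_2$ contain the same dmffs.

For $F=\{h,\Box h\}$, the only $T_1$-possible description is $U$, and the
$T_2$-possible ones are $V$ and $W$. So there are two states,
$o=\langle U,V\rangle$ and $t=\langle U,W\rangle$. Reading first coordinates
gives $v_1(\program{p})=S\times S$, and reading second coordinates gives
$v_2(\program{p})=\{\langle o,t\rangle\}$. With weight $\frac12$ on each
valuation, $\Pr(h)=1$ and $\Pr(\Box h)=\frac12$ are both true at $o$.

The general case is no different. Axiom A3 makes the agent's hypotheses agree
about which combinations of atomic formulas hold here and which hold somewhere,
and that agreement is all we used to place them on one set of states.

\end{document}
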